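\documentclass{amsproc}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Crd}{C^1_{\mathrm{rd}}}

\begin{document}

\title[Best and Worst Time Scales for Dido's Problem]{The Best and the Worst Time Scale\\ for Dido's Isoperimetric Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study Dido's problem on all time scales with endpoints $0$ and $b$ and graininess at most $h<b$. For each length $l>b$ we determine the largest and the smallest value of the supremal area, and prove that each is reached on exactly one time scale. The length up to which a maximizer with rd-continuous derivative exists on all these time scales is $\pi b/2+\zeta(1/2)\sqrt{bh}+O(h)$. When the graininess is unrestricted, the sharp isoperimetric inequality has $\sqrt2+\arctan\sqrt2$ in place of $\pi$. An application to the first Sturm--Liouville eigenvalue is given.
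\end{abstract}

\maketitle

\section{Introduction}

Hilger's calculus on time scales \cite{Hilger} treats differential and difference equations within one theory \cite{BP}. Its calculus of variations goes back to Bohner \cite{Bohner}. Ferreira and Torres \cite{FT} proved a multiplier rule for isoperimetric problems, covering both continuous time \cite{Brunt} and discrete time \cite{AH}. The rule has since been extended to nabla derivatives \cite{AT}, to delta-nabla functionals \cite{MalT} and to Lagrangians containing an indefinite integral \cite{MarT}; see the survey \cite{DT}. Global solutions of some variational problems were obtained from Jensen's inequality in \cite{BFT}. In these results the time scale is fixed.

The example given in \cite[Example~3.6]{FT} is Dido's problem. After a translation, it asks to maximize
\begin{equation}\label{J}
J(y)=\int_0^b y^\sigma(t)\Delta t
\end{equation}
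over the functions $y\in\Crd$ such that
\begin{equation}\label{I}
y(0)=y(b)=0,\qquad I(y)=\int_0^b\sqrt{1+(y^\Delta(t))^2}\,\Delta t=l>b.
\end{equation}
It is shown there that, for some real $\lambda$, a maximizer satisfies
\begin{equation}\label{EL}
\lambda\left(\frac{y^\Delta}{\sqrt{1+(y^\Delta)^2}}\right)^{\Delta}+1=0
\quad\text{on }\T^{\kappa^2}
\end{equation}
(we have changed the sign of the multiplier). This leaves open how large or small the area can be, and whether \eqref{EL} has a solution satisfying \eqref{I}.

Our aim is to find the best answers that hold for all time scales with endpoints $0$ and $b$ and graininess at most $h<b$. For every $l>b$, the supremum of $J$ is largest on exactly one of them, an arithmetic progression followed by an interval. It is smallest on exactly one, an interval followed by an arithmetic progression. Each extreme value is the minimum of an explicit convex function of two real variables. If the graininess is unrestricted, we obtain, for functions vanishing at the endpoints, the sharp inequality
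\[
J(y)<\frac{I(y)^2}{2\gamma},\qquad \gamma=\sqrt2+\arctan\sqrt2=2.3695\ldots
\]
On a real interval the constant is $\pi$, and a $C^1$ maximizer exists exactly when $l<\pi b/2$. On a finite time scale with at least three points, a maximizer always exists. Hybrid time scales can be worse than both: we show that existence is first lost at the length $\pi b/2+\zeta(1/2)\sqrt{bh}$, up to an error of at most $5h$. Here $\zeta(1/2)=-1.4603\ldots$ is a value of the Riemann zeta function.

The main tool is a rearrangement of the time scale itself. It bounds the delta integral of a convex function by its integrals over two other time scales. For bounds of Hermite--Hadamard type on a given time scale, see \cite{Anderson,Dinu}.

Section~\ref{sec:prel} fixes the notation and constructs the rearrangement. In Section~\ref{sec:main} we prove a comparison principle (Theorem~\ref{T:comp}), solve Dido's problem on a given time scale (Theorem~\ref{T:dual}), find the two extremal time scales (Theorem~\ref{T:main}) and locate the critical length (Theorem~\ref{T:exist}). We end with the eigenvalue problem of \cite{FT} (Theorem~\ref{T:SL}).

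\section{Time scales and preliminary results}\label{sec:prel}

We use the standard notation of \cite{BP}: $\sigma$ and $\rho$ are the jump operators, $\mu(t)=\sigma(t)-t$ is the graininess, $y^\sigma=y\circ\sigma$, and $\Crd$ is the space of functions with an rd-continuous delta derivative on $\T^\kappa$. On a compact time scale such a derivative is bounded. Intervals are always real intervals.

Fix $b>0$. The \emph{gaps} of a closed set $\T\subseteq[0,b]$ containing $0$ and $b$ are the components of $[0,b]\setminus\T$. For $0<h\le b$, let $\mathcal T_h$ be the family of all such sets that have at least three points and no gap longer than $h$. Thus $\mathcal T_b$ carries no restriction on the graininess. We put $\beta=\beta(\T)=\rho(b)>0$, and write $\int_\T$ for the delta integral over $\T$ from $0$ to $b$. Since $(ty)^\Delta=y^\sigma+ty^\Delta$,
\begin{equation}\label{parts}
\int_\T y^\sigma\Delta t=b\,y(b)-\int_\T t\,y^\Delta\Delta t,\qquad y\in\Crd.
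\end{equation}

The delta integral is the integral with respect to the measure $\nu_\T$ consisting of Lebesgue measure on $\T$ and a mass $\mu(t)$ at each right-scattered point $t$; see \cite{CV}. We use it in this sense for Borel functions. The measure $\nu_\T$ has mass $b$ and support $\T^\kappa=\T\cap[0,\beta]$, so it determines $\T$. For $r\in[0,b]$, let
\[
r_-=\max(\T\cap[0,r]),\qquad r_+=\min(\T\cap[r,b]),\qquad e_\T(r)=r_+-r.
\]
Working gap by gap, we get
\begin{equation}\label{err}
\int_\T\varphi\,\Delta t=\int_0^b\varphi(r_-)\,dr
=\int_0^b\varphi(r)\,dr-\int_0^b\varphi'(r)e_\T(r)\,dr.
\end{equation}
The first equality holds for bounded or nonnegative Borel functions. The second holds if $\varphi$ is absolutely continuous on $[0,b]$. By Tonelli's theorem, it also holds if $\varphi$ is nondecreasing, integrable and locally absolutely continuous on $[0,b)$.

\begin{definition}
We write $\T\preceq\T'$ if $\int_\T\varphi\,\Delta t\le\int_{\T'}\varphi\,\Delta t$ for every continuous convex function $\varphi$ on $[0,b]$.
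\end{definition}

The next lemma is Strassen's theorem on the convex order, applied to the probability measures $\nu_\T/b$ and $\nu_{\T'}/b$.

\begin{lemma}[\cite{Strassen}]\label{L:Strassen}
If $\T\preceq\T'$, there are random variables $X$ and $X'$, with laws $\nu_\T/b$ and $\nu_{\T'}/b$, such that $\E[X'\mid X]=X$.
\end{lemma}

\begin{lemma}\label{L:strict}
If $\T\preceq\T'$, then $\beta(\T)\le\beta(\T')$. If, moreover, $f$ is continuous and strictly concave on $[0,\beta(\T')]$, then $\int_{\T'}f\Delta t\le\int_\T f\Delta t$, with equality only when $\T=\T'$.
\end{lemma}

\begin{proof}
Almost surely $X=\E[X'\mid X]\le\beta(\T')$. By Jensen's inequality, $\E[f(X')\mid X]\le f(X)$. Equality of the expectations forces $X'=X$ almost surely, and hence $\nu_\T=\nu_{\T'}$.
\end{proof}

Now fix $h$. For $x\in[0,b]$, define
\[
\B_x=\bigl(h\mathbb Z\cap[0,x]\bigr)\cup[x,b],\qquad
\W_x=[0,x]\cup\bigl((b+h\mathbb Z)\cap[x,b]\bigr).
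\]
Writing $\{\cdot\}$ for the fractional part and $m=\lfloor x/h\rfloor$, let
\[
s(x)=\int_0^x h\{\tau/h\}\,d\tau=\frac{mh^2+(x-mh)^2}{2}.
\]
This function is continuous and strictly increasing, and
\begin{equation}\label{squares}
0\le d_i\le h,\quad \sum_i d_i\le x\qquad\Longrightarrow\qquad \frac12\sum_i d_i^2\le s(x).
\end{equation}
Indeed, transferring length from a smaller $d_i$ to a larger one increases the sum of squares. This reduces a finite family to one with at most one member in $(0,h)$, and countable families follow by a limit.

Put $U_\T(r)=\int_0^r e_\T(\tau)\,d\tau$. For $r\in\T$, this is half the sum of the squared lengths of the gaps in $[0,r]$. Hence $U_\T(b)\le s(b)$ for $\T\in\mathcal T_h$.

\begin{definition}
For $\T\in\mathcal T_h$, let $x\in[0,b]$ be given by $s(x)=U_\T(b)$. The \emph{rearrangements} of $\T$ are $\T^+=\B_x$ and $\T^-=\W_{b-x}$.
\end{definition}

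Both belong to $\mathcal T_h$. (If $h=b$, then $x<b$ because $\T$ has at least three points.)

\begin{lemma}\label{L:rearr}
For every $\T\in\mathcal T_h$ we have $\T^-\preceq\T\preceq\T^+$.
\end{lemma}

\begin{proof}
The three time scales have the same value $U(b)=s(x)$. For each of them and each $r\in[0,b]$, formula \eqref{err} gives
\[
\int\max\{t-r,0\}\,\Delta t=\frac{(b-r)^2}{2}-s(x)+U(r).
\]
Taking $r=0$, we see that the three integrals of an affine function coincide. A continuous convex function is a uniform limit of sums of an affine function and nonnegative multiples of the functions $\max\{t-r,0\}$. It is therefore enough to prove that $U_{\T^-}\le U_\T\le U_{\T^+}$.

Applying \eqref{squares} to the components of $(r,b)\setminus\T$, we obtain
\begin{equation}\label{tail}
\int_r^b e_\T(\tau)\,d\tau\le s(b-r).
\end{equation}
Thus $s(x)-U_\T(r)\le\min\{s(x),s(b-r)\}=s(x)-U_{\T^-}(r)$, which is the first inequality.

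If $r\ge x$, then $U_\T(r)\le s(x)=U_{\T^+}(r)$. Let $r<x$, and put $j=\lfloor r/h\rfloor$ and $z_0=\min\{(j+1)h,x\}$. By \eqref{squares},
\[
U_\T(r)=U_\T(r_+)-\frac{(r_+-r)^2}{2}\le\psi(r_+),\qquad
\psi(z):=s(\min\{z,x\})-\frac{(z-r)^2}{2},
\]
and $r_+\in[r,r+h]$. On $(r,z_0)$ we have $\psi'(z)=r-jh\ge0$. On $(z_0,r+h)$ we have $\psi'(z)=r-(j+1)h<0$ if $z<x$, and $\psi'(z)=r-z<0$ if $z>x$. Hence $U_\T(r)\le\psi(z_0)=U_{\T^+}(r)$.
\end{proof}

\section{Main results}\label{sec:main}

Lemma~\ref{L:rearr} yields a comparison principle for a class of isoperimetric problems (\S\ref{s:comp}). We then turn to Dido's problem, first on one time scale (\S\ref{s:dido}) and then on all of $\mathcal T_h$ (\S\ref{s:best} and \S\ref{s:exist}). Eigenvalues are considered in \S\ref{s:SL}.

\subsection{Comparison of isoperimetric problems}\label{s:comp}

Let $L:\mathbb R\to\mathbb R$ be convex and let $y_0,y_b,\alpha\in\mathbb R$. Denote by $m(\T)$ the infimum of $\int_\T L(y^\Delta)\Delta t$ over the functions $y\in\Crd$ with
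\[
y(0)=y_0,\qquad y(b)=y_b,\qquad \int_\T y^\sigma\Delta t=\alpha.
\]

\begin{theorem}\label{T:comp}
For every $\T\in\mathcal T_h$ we have $m(\T^+)\le m(\T)\le m(\T^-)$.
\end{theorem}

\begin{proof}
We show that $\T\preceq\T'$ implies $m(\T')\le m(\T)$. By \eqref{parts}, the constraints prescribe the two moments $\int v\,\Delta t$ and $\int tv\,\Delta t$ of $v=y^\Delta$, with values that do not depend on the time scale. Let $y$ satisfy the constraints on $\T$. With $X,X'$ as in Lemma~\ref{L:Strassen}, choose a bounded Borel function $w$ such that $w(X')=\E[v(X)\mid X']$. Then
\[
\E\,w(X')=\E\,v(X),\qquad \E[X'w(X')]=\E[X'v(X)]=\E[Xv(X)],
\]
and $\E\,L(w(X'))\le\E\,L(v(X))$ by Jensen's inequality.

Take uniformly bounded continuous functions $w_n$ that converge to $w$ almost everywhere for $\nu_{\T'}$. The functions $1$ and $t$ are linearly independent in $L^2(\nu_{\T'})$. After adding affine functions that tend to zero, we may therefore assume that each $w_n$ has the prescribed moments. Then $y_0+\int_0^t w_n\Delta\tau$ satisfies the constraints on $\T'$, and
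\[
m(\T')\le\lim_{n\to\infty}\int_{\T'}L(w_n)\Delta t=\int_{\T'}L(w)\Delta t\le\int_\T L(v)\Delta t.\qedhere
\]
\end{proof}

\subsection{Dido's problem on a given time scale}\label{s:dido}

Let $\T\in\mathcal T_b$ and $l>b$. A function $y\in\Crd$ is \emph{admissible} if it satisfies \eqref{I}; a suitable multiple of $t(b-t)$ is an example. Let $A_\T(l)$ be the supremum of \eqref{J} over the admissible functions. We compute it by the standard method of convex duality (see, e.g., \cite{Rock}), giving the details because the boundary cases matter later.

For $p<q$, put
\[
c=\frac{p+q}{2},\qquad\lambda=\frac{q-p}{2},\qquad
f(t)=\sqrt{(t-p)(q-t)}=\sqrt{\lambda^2-(t-c)^2}.
\]
We use $(p,q)$ and $(c,\lambda)$ as two sets of linear coordinates for the same point $z$. On the quadrant $Q_\T=\{z:p\le0,\ q\ge\beta\}$, define
\[
D_\T(z)=\lambda l-\int_\T f\Delta t,\quad
P(z)=\int_\T\sqrt{\frac{q-t}{t-p}}\,\Delta t,\quad
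N(z)=\int_\T\sqrt{\frac{t-p}{q-t}}\,\Delta t.
\]
The last two integrals may be infinite. When both are finite, $f>0$ almost everywhere for $\nu_\T$. Since $f'=(c-t)/f$ and $\sqrt{1+f'^2}=\lambda/f$, we then have
\begin{equation}\label{PN}
\int_\T f'\Delta t=\frac{P-N}{2},\qquad\int_\T\sqrt{1+f'^2}\,\Delta t=\frac{P+N}{2}.
\end{equation}

\begin{lemma}\label{L:dual}
The function $D_\T$ has exactly one minimum point in $Q_\T$, which we call the \emph{dual point} of $\T$. It is characterized by
\begin{equation}\label{KKT}
P\le l,\qquad N\le l,\qquad P=l\ \text{ if }p<0,\qquad N=l\ \text{ if }q>\beta,
\end{equation}
and it satisfies $0<c<\beta$.
\end{lemma}

\begin{proof}
The function $D_\T$ is continuous and $D_\T\ge\lambda(l-b)$, so a minimum point exists. For fixed $t$, the geometric mean $f(t)$ is concave in $(p,q)$ on $\{p\le t\le q\}$. It is strictly concave along every segment whose line misses $(t,t)$. A line other than the diagonal contains at most one such point, and $\nu_\T$ is not a point mass. Hence $D_\T$ is strictly convex.

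By monotone convergence, the right derivative of $D_\T$ in $q$ is $(l-N)/2$ and its left derivative in $p$ is $(P-l)/2$. These derivatives are two-sided when $q>\beta$ and $p<0$, respectively. So \eqref{KKT} is necessary. If $P(z)$ and $N(z)$ are finite, integration of the tangent plane inequality for $f(t)$ gives
\begin{equation}\label{tangent}
D_\T(\tilde z)\ge D_\T(z)+\frac{P(z)-l}{2}(\tilde p-p)+\frac{l-N(z)}{2}(\tilde q-q),\qquad \tilde z\in Q_\T.
\end{equation}
So \eqref{KKT} is also sufficient.

If $c\le0$ at the dual point, then $p<0$, and hence $P=l\ge N$. But $f'=(c-t)/f$ then has a negative integral, contrary to \eqref{PN}. If $c\ge\beta$, then $q>\beta$ and $N=l\ge P$, while $f'$ has a positive integral. This is again impossible.
\end{proof}

\begin{theorem}\label{T:dual}
For $\T\in\mathcal T_b$ and $l>b$ we have $A_\T(l)=\min_{Q_\T}D_\T$. Moreover, the following are equivalent:
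\begin{enumerate}
\item[(i)] problem \eqref{J}--\eqref{I} has a maximizer in $\Crd$;
\item[(ii)] equation \eqref{EL} has an admissible solution for some $\lambda\in\mathbb R$;
\item[(iii)] the dual point satisfies $p<0$ and $q>\beta$.
\end{enumerate}
In that case the only maximizer is $y(t)=\int_0^tf'(\tau)\Delta\tau$, with $f$ taken at the dual point.
\end{theorem}

\begin{proof}
Let $z$ be the dual point. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
(c-t)v+f(t)\le\lambda\sqrt{1+v^2},\qquad t\in[p,q],\ v\in\mathbb R,
\end{equation}
with equality exactly when $f(t)>0$ and $v=f'(t)$. If $y(0)=y(b)=0$, then $J(y)=\int_\T(c-t)y^\Delta\Delta t$ by \eqref{parts}. Hence $A_\T(l)\le D_\T(z)$.

For the reverse inequality we approximate a curve with vertical sides of heights $u=(l-P)/2$ and $d=(l-N)/2$. By \eqref{KKT}, these numbers are nonnegative, $c=\lambda$ if $u>0$, and $\beta-c=\lambda$ if $d>0$. Choose continuous functions $g_n\to f'$ in $L^1(\nu_\T)$. Choose also continuous functions $\xi_n,\eta_n\ge0$ with delta integral $1$ that vanish outside the $1/n$-neighborhoods of $0$ and $\beta$, respectively. This is possible because both points lie in the support of $\nu_\T$. Let
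\[
y_n(t)=\int_0^t(g_n+u\xi_n-d\eta_n-\varepsilon_n)\Delta\tau,
\]
where the constant $\varepsilon_n$ makes $y_n(b)=0$. By \eqref{PN}, $\varepsilon_n\to0$ and
\[
\limsup_{n\to\infty} I(y_n)\le\frac{P+N}{2}+u+d=l.
\]
The equality case of \eqref{CS} gives
\[
\lim_{n\to\infty}J(y_n)=\int_\T(c-t)f'\Delta t+\lambda(u+d)=D_\T(z)>0.
\]
For large $n$, the function $\theta\mapsto I(\theta y_n)$ is convex and increases from $b$ to $\infty$ on $[0,\infty)$. It thus takes the value $l$ at some $\theta_n\ge\min\{1,(l-b)/(I(y_n)-b)\}$. The functions $\theta_ny_n$ are admissible and $\liminf\theta_n\ge1$. Therefore $A_\T(l)\ge D_\T(z)$.

If $y$ is a maximizer, equality holds almost everywhere in \eqref{CS} with $v=y^\Delta$. So $y^\Delta=f'$ almost everywhere, which determines $y$. Also, $f=\lambda/\sqrt{1+(y^\Delta)^2}$ almost everywhere, so $f$ is bounded away from zero on the support of $\nu_\T$. In particular $f(0)>0$ and $f(\beta)>0$, which is (iii).

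If (iii) holds, then $f'$ is continuous on $\T^\kappa$ and $P=N=l$. By \eqref{PN}, the function $y=\int_0^tf'\Delta\tau$ is admissible. It gives equality in \eqref{CS} and satisfies
\begin{equation}\label{first}
\frac{y^\Delta(t)}{\sqrt{1+(y^\Delta(t))^2}}=\frac{c-t}{\lambda},\qquad t\in\T^\kappa.
\end{equation}
This proves (i) and (ii).

Finally, let $y$ and $\lambda$ be as in (ii). Then $\lambda\ne0$, and after replacing $(y,\lambda)$ by $(-y,-\lambda)$ if necessary, $\lambda>0$. Integration of \eqref{EL} gives \eqref{first} for some $c$. Its left side lies in $(-1,1)$, so the point with coordinates $(c,\lambda)$ has $p<0$ and $q>\beta$. At this point $y^\Delta=f'$, and \eqref{PN} gives $P=N=l$. By Lemma~\ref{L:dual}, it is the dual point.
\end{proof}

\subsection{The best and the worst time scale}\label{s:best}

For $0<c<b/2$, put
\[
x(c)=\min\{2c-kh,\,(k+1)h\},\qquad k=\lfloor c/h\rfloor.
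\]
Note that $0<c\le x(c)\le2c<b$. The following is our main result.

\begin{theorem}\label{T:main}
Let $0<h\le b<l$.
\begin{enumerate}
\item[(a)] The minimum
\[
A^+=\min_{\substack{0<c<b/2\\ \lambda\ge b-c}}\left(\lambda l-\int_{\B_{x(c)}}\sqrt{\lambda^2-(t-c)^2}\,\Delta t\right)
\]
is attained at exactly one point $(c^+,\lambda^+)$. Every $\T\in\mathcal T_h$ satisfies $A_\T(l)\le A^+$, with equality if and only if $\T=\B_{x(c^+)}$.
\item[(b)] If $h<b$, the minimum
\[
A^-=\min_{\substack{0<c<b\\ \lambda\ge\max\{c,\,b-h-c\}}}\left(\lambda l-\int_{\W_c}\sqrt{\lambda^2-(t-c)^2}\,\Delta t\right)
\]
is attained at exactly one point $(c^-,\lambda^-)$. Every $\T\in\mathcal T_h$ satisfies $A_\T(l)\ge A^-$, with equality if and only if $\T=\W_{c^-}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $Q=\{z:p\le0,\ q\ge b\}$, which is contained in every $Q_\T$. For $x\in[0,b]$ and $z\in Q$, put $D_x(z)=\lambda l-\int_{\B_x}f\Delta t$. With $m=\lfloor x/h\rfloor$,
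\[
D_x(z)=\lambda l-h\sum_{j=0}^{m-1}f(jh)-(x-mh)f(mh)-\int_x^bf(t)\,dt.
\]
This is continuous in $(x,z)$ and convex in $z$. For $x\notin h\mathbb Z$, its derivative in $x$ is $f(x)-f(mh)$. The derivative has the sign of $2c-x-mh$, a strictly decreasing function of $x$. Hence $x\mapsto D_x(z)$ has exactly one maximum point in $[0,b]$. This point is $0$ if $c\le0$, is positive if $c>0$, and equals $x(c)$ if $0<c<b/2$.

Let $G(z)=\max_xD_x(z)$. By Theorem~\ref{T:dual} and Lemmas~\ref{L:strict} and~\ref{L:rearr},
\begin{equation}\label{chain}
A_\T(l)\le D_\T(z)\le D_{\T^+}(z)\le G(z),\qquad\T\in\mathcal T_h,\ z\in Q.
\end{equation}
The function $G$ is continuous and convex, and $G\ge\lambda(l-b)$. Let $z^*$ be a minimum point of $G$ in $Q$, and let $x^*$ be the maximum point of $x\mapsto D_x(z^*)$.

We first show that $z^*$ minimizes $D_{x^*}$ on $Q$, by the usual argument for a maximum function (cf. \cite{Danskin}). Given $z\in Q$ and $0<\theta<1$, let $x_\theta$ be the maximum point belonging to $z_\theta=(1-\theta)z^*+\theta z$. Then
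\[
G(z^*)\le G(z_\theta)=D_{x_\theta}(z_\theta)\le(1-\theta)G(z^*)+\theta D_{x_\theta}(z),
\]
so $D_{x_\theta}(z)\ge G(z^*)$. By compactness and the uniqueness of $x^*$, we have $x_\theta\to x^*$ as $\theta\to0$. Thus $D_{x^*}(z)\ge G(z^*)=D_{x^*}(z^*)$. Taking one-sided derivatives as in Lemma~\ref{L:dual}, we see that $z^*$ satisfies \eqref{KKT} on $\B_{x^*}$, with $b$ in place of $\beta$.

Next we show that $c^*<b/2$. Otherwise $x^*>0$, so $0$ is right-scattered in $\B_{x^*}$. Since $P$ is finite, $p^*<0$, and then $q^*=2c^*-p^*>b$. Hence $P=N=l$. Now \eqref{PN}, together with \eqref{err} for $\varphi=f'$ and the inequality $f''<0$, gives the contradiction
\[
0=\int_{\B_{x^*}}f'\Delta t>\int_0^bf'(t)\,dt=f(b)-f(0)\ge0.
\]

It follows that $x^*<b$. So $\B_{x^*}$ belongs to $\mathcal T_h$, its quadrant is $Q$, and $z^*$ is its dual point. By Lemma~\ref{L:dual}, $c^*>0$. Therefore $x^*=x(c^*)$ and $A_{\B_{x^*}}(l)=G(z^*)=A^+$.

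Taking $z=z^*$ in \eqref{chain} gives $A_\T(l)\le A^+$. If equality holds, then $\T=\T^+$ by Lemma~\ref{L:strict}, and $\T^+=\B_{x^*}$ by the uniqueness of $x^*$. Finally, we have shown that any minimum point of $G$ is the dual point of this unique time scale. Hence $z^*$ is unique.

(b) Let $K=\{z:0\le c\le b,\ \lambda\ge c,\ \lambda\ge b-h-c\}$. Since $\beta(\W_c)=\max\{c,b-h\}$, each $z\in K$ belongs to $Q_{\W_c}$, and we may put $H(z)=D_{\W_c}(z)$. With $F(\lambda,u)=\sqrt{\lambda^2-(\max\{u,0\})^2}$, we have
\begin{equation}\label{H}
H(z)=\lambda l-\int_0^bF(\lambda,c-t)\,dt-h\sum_{1\le j\le b/h}\bigl(F(\lambda,b-jh-c)-\lambda\bigr).
\end{equation}
The function $F$ is concave on $\{\lambda\ge\max\{u,0\}\}$. So $H$ is continuous and convex on $K$. As $H\ge\lambda(l-b)$, it attains its minimum.

Let $\T\in\mathcal T_h$ have dual point $z$. Since $0<c<\beta$ and $\beta\ge b-h$, we have $z\in K$. By Lemma~\ref{L:strict}, $\T^-=\W_x$ for some $x\in[0,\beta]$. The function $x\mapsto\int_{\W_x}f\Delta t$ is continuous on $[0,\beta]$. At interior points $x\notin b+h\mathbb Z$ its derivative is $(\bar x-x)f'(x)$, where $\bar x$ is the first point of $b+h\mathbb Z$ after $x$. Its only maximum point is therefore $x=c$. Consequently,
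\begin{equation}\label{chain2}
A_\T(l)=D_\T(z)\ge D_{\T^-}(z)\ge H(z)\ge\min_KH.
\end{equation}
Equality throughout requires that $\T=\T^-=\W_c$ and that $z$ minimize $H$.

Conversely, let $z$ minimize $H$ on $K$. By Theorem~\ref{T:dual} and \eqref{chain2},
\[
A_{\W_c}(l)\le D_{\W_c}(z)=\min_KH\le A_{\W_c}(l).
\]
So the bound is attained, $z$ is the dual point of $\W_c$, and $0<c<b$. In particular $\min_KH=A^-$.

It remains to exclude two distinct minimum points. Their first coordinates $c_1,c_2$ would be positive. For $0<t<\min\{c_1,c_2\}$ we have $F(\lambda,c-t)=f(t)$ along the segment joining the two points. This is strictly concave on the segment for all such $t$ but at most one. By \eqref{H}, $H$ is strictly convex on the segment, a contradiction.
\end{proof}

\begin{remark}
Both extremal time scales contain a gap and a nondegenerate interval, so neither extreme is reached in continuous time or on a finite set. Part (b) needs $h<b$: for $\T=\{0,\varepsilon,b\}$ we have $0<A_\T(l)\le\varepsilon l/2$.
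\end{remark}

The case $h=b$ gives the sharp isoperimetric inequality. Recall that $\gamma=\sqrt2+\arctan\sqrt2$.

\begin{corollary}\label{C:iso}
Let $R=(3-\sqrt3)b/2$. For all $\T\in\mathcal T_b$ and $l>b$,
\begin{equation}\label{bonnesen}
l^2-2\gamma A_\T(l)\ge(l-\gamma R)^2.
\end{equation}
We have $A_\T(l)=l^2/(2\gamma)$ if and only if $l=\gamma R$ and $\T=\{0\}\cup[(\sqrt3-1)b,\,b]$. Every $y\in\Crd$ with $y(0)=y(b)=0$ satisfies $J(y)<I(y)^2/(2\gamma)$, and no larger constant can replace $\gamma$ for all $\T\in\mathcal T_b$.
\end{corollary}

\begin{proof}
Take $h=b$, and let $z$ be the point with $\lambda=R$ and $c=R/\sqrt3$. Then $p<0$, $q=b$ and $x(c)=2c=(\sqrt3-1)b$. Also $f(0)=f(2c)=R\sqrt{2/3}$ and $f'(0)=1/\sqrt2$. Let $\T_0=\{0\}\cup[2c,b]$. On $[2c,b]$ we substitute $t=c+R\cos\theta$, where $0\le\theta\le\theta_0=\arctan\sqrt2$. This gives
\begin{align*}
\int_{\T_0}f\Delta t&=\frac{2\sqrt2}{3}R^2+\left(\frac{\theta_0}{2}-\frac{\sqrt2}{6}\right)R^2=\frac{\gamma R^2}{2},\\
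\int_{\T_0}f'\Delta t&=\sqrt2\,c-f(2c)=0,\\
\int_{\T_0}\sqrt{1+f'^2}\,\Delta t&=\sqrt2\,R+\theta_0R=\gamma R.
\end{align*}
By the first line and \eqref{chain}, $A_\T(l)\le G(z)=Rl-\gamma R^2/2$, which is \eqref{bonnesen}. So $A_\T(l)=l^2/(2\gamma)$ requires $l=\gamma R$, a length greater than $b$. For this length, the other two lines give $P=N=l$. Hence $z$ is the dual point of $\T_0$ and $A_{\T_0}(l)=l^2/(2\gamma)$. By Theorem~\ref{T:main}(a), no other time scale gives this value. Since $q=\beta(\T_0)$, Theorem~\ref{T:dual} shows that no admissible function attains it. Finally, if $I(y)=b$, then $y=0$ and the strict inequality is clear.
\end{proof}

\subsection{The critical length}\label{s:exist}

By Theorem~\ref{T:dual}, the necessary condition \eqref{EL} has an admissible solution exactly when a maximizer exists. This is so for every $l>b$ if $0$ is right-scattered and $b$ is left-scattered, since finiteness of $P$ and $N$ then forces $p<0$ and $q>\beta$. We now determine, up to $O(h)$, how far it holds on all of $\mathcal T_h$.

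\begin{theorem}\label{T:exist}
Let $0<h<b$ and $\Lambda=\pi b/2+\zeta(1/2)\sqrt{bh}$.
\begin{enumerate}
\item[(a)] If $b<l<\Lambda-h$, then problem \eqref{J}--\eqref{I} has a unique maximizer in $\Crd$ on every $\T\in\mathcal T_h$.
\item[(b)] There is a time scale $\T\in\mathcal T_h$ on which, for every $l\ge\Lambda+5h$, there is no maximizer in $\Crd$ and no admissible solution of \eqref{EL}.
\end{enumerate}
\end{theorem}

\begin{proof}
Put
\[
w(r)=\frac{\sqrt b}{2}(b-r)^{-3/2},\qquad Z=\int_0^bw(r)\,h\left\{\frac{b-r}{h}\right\}dr.
\]
We use the formula $\zeta(1/2)=-\frac12\int_0^\infty\{u\}u^{-3/2}du$ from \cite[\S2.1]{Titchmarsh}. It shows that the integral defining $Z$, when extended to $(-\infty,b)$, equals $-\zeta(1/2)\sqrt{bh}$. The part over $(-\infty,0)$ lies between $0$ and $h$. Hence
\begin{equation}\label{Z}
\Lambda\le\frac{\pi b}{2}-Z\le\Lambda+h.
\end{equation}

(a) Suppose that there is no maximizer on $\T\in\mathcal T_h$, and let $z$ be the dual point. We show that $l\ge\Lambda-h$. If $q>b$, then $p=0$ by Theorem~\ref{T:dual}. Using \eqref{KKT}, \eqref{err} and $r_-\le r$, we get
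\[
l\ge P\ge\int_\T\sqrt{\frac{b-t}{t}}\,\Delta t\ge\int_0^b\sqrt{\frac{b-r}{r}}\,dr=\frac{\pi b}{2}>\Lambda.
\]
If $q\le b$, then $l\ge N\ge\int_\T\varphi\,\Delta t$, where
\[
\varphi(t)=\sqrt{\frac{t}{b-t}}=\sqrt{\frac{b}{b-t}}-\frac{\sqrt{b-t}}{\sqrt b+\sqrt t}.
\]
The first term on the right has derivative $w$, and the last fraction decreases from $1$ to $0$. Since $0\le e_\T\le h$, formula \eqref{err} yields
\[
l\ge\frac{\pi b}{2}-h-\int_0^bw(r)e_\T(r)\,dr.
\]
As $w(0)>0$ and $w'>0$, Tonelli's theorem and \eqref{tail} give
\[
\int_0^bw(r)e_\T(r)\,dr\le w(0)s(b)+\int_0^bw'(r)s(b-r)\,dr=Z.
\]
By \eqref{Z}, $l\ge\Lambda-h$.

(b) Take $\T=\W_0\cup[b-\varepsilon,b]$ with $0<\varepsilon<h$, so that $\beta=b$. Let $z_0$ be the point with $p_0=-2h$ and $q_0=b$. Put $\psi(t)=\sqrt{(b-t)/(t+2h)}$. Both $\psi$ and $1/\psi$ have integral $\pi b/2+\pi h$ over $(-2h,b)$. Since $\psi$ decreases and $r_-\ge r-h$,
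\[
P(z_0)\le\int_{-h}^{b}\psi(t)\,dt
\le\frac{\pi b}{2}+\pi h-\int_{-2h}^{-h}\sqrt{\frac{b}{t+2h}}\,dt
=\frac{\pi b}{2}+\pi h-2\sqrt{bh}.
\]
This is less than $\Lambda+5h$, because $\zeta(1/2)>-2$. On $[0,b)$ we have
\[
(1/\psi)'(t)=\frac{b+2h}{2(t+2h)^{1/2}(b-t)^{3/2}}\ge w(t).
\]
So \eqref{err} gives
\[
N(z_0)\le\frac{\pi b}{2}+\pi h-\int_0^bw(r)e_\T(r)\,dr.
\]
As $\varepsilon$ decreases to $0$, $e_\T(r)$ increases to $h\{(b-r)/h\}$ for $0<r<b$, and the last integral tends to $Z$. By \eqref{Z} and $\pi+1<5$, we can fix $\varepsilon$ so that $N(z_0)\le\Lambda+5h$.

Now let $l\ge\max\{P(z_0),N(z_0)\}$, and suppose that the dual point $z$ has $q>b$. Then $N(z)=l\ge N(z_0)$. As $N$ is strictly decreasing in both $p$ and $q$, this forces $p<p_0$. Inequality \eqref{tangent}, based at $z_0$, now gives $D_\T(z)\ge D_\T(z_0)$. This contradicts the uniqueness of the minimum point. Hence $q=\beta$, and Theorem~\ref{T:dual} completes the proof.
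\end{proof}

\begin{example}
Without a bound on the graininess, no length $l>b$ guarantees existence. Take $\T=\{0\}\cup[b-\varepsilon,b]$ with $0<\varepsilon<b$, and let $p_0=-b$, $q_0=b$. Then $P(z_0)\le b$ and $N(z_0)\le b+2\sqrt{2b\varepsilon}$. By the last paragraph of the preceding proof, \eqref{EL} has no admissible solution when $l\ge b+2\sqrt{2b\varepsilon}$.
\end{example}

\subsection{The first Sturm--Liouville eigenvalue}\label{s:SL}

For a continuous function $V$ on $\T\in\mathcal T_b$, consider the eigenvalue problem
\begin{equation}\label{SL}
y^{\Delta^2}+Vy^\sigma+\lambda y^\sigma=0\ \text{ on }\T^{\kappa^2},\qquad y(0)=y(b)=0,
\end{equation}
studied in \cite{ABW}. Let $\lambda_1$ be its first eigenvalue, and let $y_1$ be a corresponding eigenfunction with $\int_\T(y_1^\sigma)^2\Delta t=1$. By \cite[Theorem~3.7]{FT},
\begin{equation}\label{Rayleigh}
\lambda_1=\int_\T\bigl((y_1^\Delta)^2-V(y_1^\sigma)^2\bigr)\Delta t.
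\end{equation}
For $V=0$, the Lyapunov inequality of \cite{BCR} gives $\lambda_1\ge4/b^2$. The same constant appears in \cite[Theorem~3.10]{BCC} for the related operator $y\mapsto-y^{\nabla\Delta}$. For \eqref{SL}, the optimal constant is $\gamma^2=5.61\ldots$ We deduce this from Corollary~\ref{C:iso} through the classical link, going back to Hurwitz, between Wirtinger's inequality and the isoperimetric inequality (see \cite[\S7.7]{HLP}).

\begin{theorem}\label{T:SL}
If $\T\in\mathcal T_b$, $y\in\Crd$ and $y(0)=y(b)=0$, then
\begin{equation}\label{Wirtinger}
\int_\T(y^\Delta)^2\Delta t\ge\frac{\gamma^2}{b^2}\int_\T(y^\sigma)^2\Delta t.
\end{equation}
Consequently $\lambda_1\ge\gamma^2/b^2-\max V$. Equality holds in this eigenvalue bound when $V$ is constant and $\T=\{0\}\cup[\sqrt2\,b/\gamma,\,b]$.
\end{theorem}

\begin{proof}
Let $k=\gamma/b$, $\varepsilon>0$ and $u=\sqrt{y^2+\varepsilon^2}-\varepsilon\ge0$. By the chain rule \cite[Theorem~1.90]{BP}, $u\in\Crd$ and $|u^\Delta|\le|y^\Delta|$. The function $\xi(t)=\int_0^t(ku^\sigma+\varepsilon)\Delta\tau$ is an increasing homeomorphism of $\T$ onto a time scale with endpoints $0$ and $\xi(b)$. On that time scale, $Y=u\circ\xi^{-1}$ vanishes at the endpoints and belongs to $\Crd$, with $Y^\Delta\circ\xi=u^\Delta/\xi^\Delta$. By the substitution rule (see \cite[\S1.5]{BP}),
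\[
J(Y)=\int_\T u^\sigma\xi^\Delta\Delta t,\qquad I(Y)=\int_\T\sqrt{(\xi^\Delta)^2+(u^\Delta)^2}\,\Delta t.
\]
Corollary~\ref{C:iso} and the Cauchy--Schwarz inequality give
\[
2\gamma\int_\T u^\sigma(ku^\sigma+\varepsilon)\Delta t\le I(Y)^2\le b\int_\T\bigl((ku^\sigma+\varepsilon)^2+(y^\Delta)^2\bigr)\Delta t.
\]
As $\varepsilon\to0$, $u\to|y|$ uniformly, and we obtain \eqref{Wirtinger}. The bound on $\lambda_1$ follows from \eqref{Rayleigh}.

For the last assertion we may assume, by scaling and shifting, that $b=\gamma$ and $V=0$. On $\T=\{0\}\cup[\sqrt2,\gamma]$, let $y(0)=0$ and $y(t)=\sin(\gamma-t)$ for $t\ge\sqrt2$. Then $y(\sqrt2)=\sqrt{2/3}$, $y^\Delta(0)=1/\sqrt3$ and $y^\Delta(\sqrt2)=-1/\sqrt3$. Hence $y^{\Delta^2}(0)=-\sqrt{2/3}=-y^\sigma(0)$. So $y$ solves \eqref{SL} with $\lambda=1=\gamma^2/b^2$.
\end{proof}

\end{document}
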